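# The Exact Cost of Sim-to-Real Performance Guarantees in Multi-Task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Rollout-based certificates for multi-task policies do not depend on the size of the state space, but they apply only to the simulator that produced the rollouts. We determine what it costs to remain dimension-free when the real dynamics differ. Let the horizon be $H$, let every simulated transition be wrong by up to $\Lambda/H$ in total variation, and put

$$\Gamma_k=e^{-\Lambda}\bigl(1-e^{-\Lambda/k}\bigr)^k .$$

We prove that certifying worst-case performance with slack $\epsilon$ takes $\Theta(H^k)$ rollouts of a resettable simulator whenever $\Gamma_{k+1}<\epsilon<\Gamma_k$. The state space and the policy are arbitrary. Earlier dimension-free methods for robust values need a number of samples exponential in $H$. The same law governs safety certificates for unseen tasks. For Kullback–Leibler and $\chi^2$ mismatch, the cost is again polynomial in $H$, with degree of order $\log(1/\epsilon)/\log\log(1/\epsilon)$.

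## 1. Introduction

In multi-task reinforcement learning (MTRL), one policy must serve many environments drawn from an unknown distribution. Schnitzer et al. (2026) certify such a policy by sampling tasks, bounding its performance on each from rollouts, and generalising to a new task. No model is built, so the sample size is independent of the state space.

The rollouts usually come from a simulator, whereas the policy is deployed in the real world. Schnitzer et al. leave open how to include a quantified sim-to-real shift in the guarantee. A bounded change in the task frequencies is easy to handle. The difficulty lies in the dynamics, where the standard model allows a small error in every transition. Worst-case performance is then no longer the mean of a rollout statistic. It is defined by $H$ nested optimisations, and sampling them directly has a cost exponential in $H$.

This paper determines the true cost. At any fixed slack, polynomially many rollouts suffice. The optimal degree is an integer, and it rises by one each time the slack passes one of the explicit thresholds $\Gamma_k$. In particular, no single polynomial suffices for all slacks, although nominal performance can be estimated from $O(\epsilon^{-2})$ rollouts at any horizon.

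The main obstacle is that a worst-case perturbation removes rare, valuable successors, and recognising them requires the very values we want to compute. Our algorithm uses cheap values to shortlist successors and spends expensive evaluations only on the shortlist. Its error survives $k$ rounds of shortlisting only if the perturbation divides its budget among $k+1$ disjoint kinds of successor. An equal division is the worst case, which gives $\Gamma_{k+1}$. A family of nested tasks shows that no algorithm does better.

## 2. Related Work

**Certificates for unseen tasks.** Schnitzer et al. (2025) derive guarantees from learned finite-state models, and Schnitzer et al. (2026) derive them from rollouts. Both assume that the sampled and deployed tasks have the same law. Recent sim-to-real certificates use data from the real system (Chen & Weng, 2026; Tangri & Calliess, 2026). We use only the simulator and a bound on its error.

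**Robust MDPs.** Our mismatch model is the rectangular one of Iyengar (2005) and Nilim & El Ghaoui (2005). Polynomial sample bounds for it depend on the number of states (Shi et al., 2023) or assume a suitable function class (Panaganti et al., 2022). For tabular problems, Shi et al. show that total-variation robustness does not increase the minimax sample complexity. Our lower bound shows that dimension-free evaluation behaves very differently.

**Dimension-free nested simulation.** Sparse sampling (Kearns et al., 2002) and its robust version (Shazman et al., 2025) avoid the state space at a cost exponential in the horizon. Multilevel Monte Carlo (Giles, 2008) improves the dependence on accuracy in nested problems, but its bounds remain at least exponential in the depth (Beck et al., 2023; Syed & Wang, 2023). The closest result in spirit is due to Goldberg & Chen (2018), who solve optimal stopping in time polynomial in the horizon at each fixed accuracy. We know of no earlier result of this kind for robust values, nor of a matching lower bound on the degree.

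**Borrowed techniques.** The halving filter is a form of median elimination (Even-Dar et al., 2006). Simulating Picard iterates follows E et al. (2021), and the convergence rate in Appendix D parallels that of Hutzenthaler et al. (2022). Hiding heterogeneity in states that never repeat is familiar from distribution-free inference (Barber, 2020). The lazy sampling in our lower bound resembles composition arguments in query complexity (Gavinsky et al., 2019).

## 3. Background

**Tasks.** A task $\mathcal M$ is an MDP with standard Borel state and action spaces, initial state $s_0$ and horizon $H$. States record the whole history, including the time. An arbitrary trajectory metric is then a function $\mathcal G(s_H)\in[0,1]$, and the fixed policy $\pi$ may use memory. Its performance is $J_{\mathcal M}=\mathbb E[\mathcal G(s_H)]$.

At a pair $(s,a)$, we write $P$ for the simulator's next-state law. We write $\bar v$ and $\operatorname{Var}(v)$ for the mean and variance of a function $v$ under $P$, and $Qv=\int v\,dQ$ for a measure $Q$. The symbol $\mathbb E_a$ averages over $a\sim\pi(\cdot\mid s)$. All value recursions below have terminal value $\mathcal G$.

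**Simulator access.** A *rollout* starts at $s_0$ or at any previously visited state, optionally with a prescribed first action. It follows $\pi$ to the horizon and returns the trajectory and its score. Starting anywhere other than $s_0$ is a *reset*. Algorithms may choose rollouts adaptively and have no other access to the task.

**Model mismatch.** A *$\sigma$-perturbation* of $\mathcal M$ replaces each next-state law by one within total-variation distance $\sigma$. It may lead to a crash state, which scores zero. This convention is forced on a black-box certificate, since rollouts say nothing about trajectories that the simulator never produces. The *robust performance* $J^\sigma_{\mathcal M}$ is the least performance over all $\sigma$-perturbations.

A *cut* at $(s,a)$ is a function $c$ of the next state with $0\le c\le1$ and $\bar c\le\sigma$. Every perturbed law dominates $(1-c)P$ for some cut, and the worst case sends the removed mass to the crash state. By backward induction, $J^\sigma_{\mathcal M}=V(s_0)$, where $V(s)=\mathbb E_a\min_cP[(1-c)V]$.

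Scaling $1-c$ down until $\bar c=\sigma$ cannot increase $P[(1-c)V]$, and it leaves the ratio $P[(1-c)V]/(1-\bar c)$ unchanged. Hence

$$J^\sigma_{\mathcal M}=\rho\,W(s_0),\qquad \rho=(1-\sigma)^H,\qquad W(s)=\mathbb E_a\min_c\frac{P[(1-c)W]}{1-\bar c}.\tag{1}$$

The function $W$ is a nested conditional value at risk (Ruszczyński, 2010), so our results also apply to that criterion.

## 4. Problem Setting

Simulated tasks are drawn from an unknown distribution $\mathcal D$, and the user chooses a performance threshold $B$.

**Definition 4.1 (Robust safety).** The robust safety of $\pi$ is

$$S^\sigma_{\mathcal D}(B)=\Pr_{\mathcal M\sim\mathcal D}\bigl[J^\sigma_{\mathcal M}\ge B\bigr].$$

A deployment distribution $\mathcal D'$ is a *$(\sigma,r)$-shift* of $\mathcal D$ if the two can be coupled so that, with probability at least $1-r$, the real task is a $\sigma$-perturbation of the simulated one. Every such shift satisfies

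$$\Pr_{\mathcal M'\sim\mathcal D'}[J_{\mathcal M'}\ge B]\ \ge\ S^\sigma_{\mathcal D}(B)-r.\tag{2}$$

If $B>0$ and the right side is nonnegative, some shift attains equality. It perturbs every task in the worst way and replaces a mass $r$ of the safe tasks by tasks that always crash. Robust safety is therefore exactly the quantity that a sim-to-real certificate must bound.

We take $\sigma=\Lambda/H$, with $\Lambda>0$ fixed and $H$ large. This is the only nontrivial regime at fixed slack. If $\sigma H\to0$, then $|J^\sigma_{\mathcal M}-J_{\mathcal M}|\le\sigma H\to0$. If $\sigma H\to\infty$, then $J^\sigma_{\mathcal M}\le\rho\to0$.

**Definition 4.2 (Rollout complexity).** $N_H(\epsilon)$ is the least $N$ for which some algorithm, on every task and policy, uses at most $N$ rollouts and returns $\tilde J$ with

$$\Pr\bigl[J^\sigma_{\mathcal M}-\epsilon\le\tilde J\le J^\sigma_{\mathcal M}\bigr]\ge\tfrac23 .$$

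### 4.1 Illustrative Example

An agent walks down a corridor for $H$ steps and scores one if it has picked up a key. In a *steady* corridor, each step yields the key with probability $\sigma$. In a *bursty* corridor, each state is invisibly *hot* with probability $1/F$. Hot states yield the key with probability $F\sigma$, and other states never do.

If states never repeat, ordinary rollouts have the same law in both corridors. In the steady corridor, a perturbation can replace every key by a crash, so $J^\sigma=0$. In the bursty corridor, it can remove only a fraction $1/F$ of the keys, so $J^\sigma\approx\Gamma_1$ for large $F$. Telling the corridors apart takes on the order of $H$ resets.

Now chain $k$ corridors of length $H/k$, and let only the last key be visible. The sole effect of an earlier key is to make the next corridor bursty rather than steady. Detecting that key means classifying the next corridor, so the costs multiply to $H^k$. The robust performance is $0$ or about $\Gamma_k$, depending on the type of the first corridor. Our main theorem shows that this example is the worst case.

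## 5. Computing Robust Performance Certificates

We first treat a single task and then pass to the task distribution.

### 5.1 Bounding Per-Task Performance

The thresholds $\Gamma_k=e^{-\Lambda}(1-e^{-\Lambda/k})^k$ decrease strictly to zero.

**Theorem 5.1 (Cost of a Robust Certificate).** *Fix $\Lambda>0$, an integer $k\ge1$, and a slack $\epsilon$ with $\Gamma_{k+1}<\epsilon<\Gamma_k$. As $H\to\infty$,*

$$N_H(\epsilon)=\Theta(H^k),$$

*with constants depending only on $\Lambda$ and $\epsilon$.*

*For large $H$ and $\epsilon>\Gamma_1$, a constant number of rollouts without resets suffices. For large $H$ and $\epsilon<\Gamma_1$, no finite number of rollouts without resets suffices.*

*Proof sketch.* We construct values $U_0\ge U_1\ge\cdots$, starting from the nominal value. The value $U_j$ is the worst case over perturbations that cut only successors shortlisted by $U_0,\dots,U_{j-1}$. A shortlist has constant size and is selected from $O(H)$ successors, so each round multiplies the cost by $O(H)$.

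To bound the error, we assign each successor the first index at which its value is noticeably above average. Only successors of index $j$ can pass the error of $U_{j-1}$ on to $U_j$. The optimal perturbation must share its budget $\Lambda$ among these indices. The normalised error of $U_k$ is therefore essentially at most $\prod_{j=0}^k(1-e^{-\Lambda_j})$, where $\sum_j\Lambda_j\le\Lambda$. The lower bound makes Section 4.1 rigorous. Full proofs are in Appendices A and B. ∎

The table lists the limiting slack at each budget.

| Rollouts | $O(1)$ | $O(H)$ | $O(H^2)$ | $O(H^3)$ |
|---|---|---|---|---|
| $e^{-\Lambda}=0.9$ | $0.09$ | $2.4\cdot10^{-3}$ | $3.7\cdot10^{-5}$ | $4.1\cdot10^{-7}$ |
| $e^{-\Lambda}=0.5$ | $0.25$ | $4.3\cdot10^{-2}$ | $4.4\cdot10^{-3}$ | $3.2\cdot10^{-4}$ |
| Worst $\Lambda$ | $1/4$ | $1/16$ | $1/64$ | $1/256$ |

The last row follows from $\Gamma_k=(x(1-x))^k$ with $x=e^{-\Lambda/k}$. For fixed $\Lambda$ and $\epsilon\to0$, the optimal degree is $(1+o(1))\kappa$, where

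$$\kappa=\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)} .$$

### 5.2 Certifying Performance in Unseen Real Tasks

**Theorem 5.2 (Sim-to-Real Safety Certificate).** *Let $\Gamma_{k+1}<\epsilon<\Gamma_k$, let $H$ be large, and let $\beta,\delta\in(0,\frac12)$. Put $t=\sqrt{\log(2/\delta)/(2n)}$. From $n$ i.i.d. simulated tasks and $O(H^k\log(1/\beta))$ rollouts per task, one can compute $\tilde S$ such that, with probability at least $1-\delta$,*

$$S^\sigma_{\mathcal D}(B+\epsilon)-2t-2\beta\ \le\ \tilde S\ \le\ S^\sigma_{\mathcal D}(B).$$

*On this event, the safety under every $(\sigma,r)$-shift of $\mathcal D$ is at least $\tilde S-r$.*

*Conversely, suppose that a method, for every $\mathcal D$, $\pi$ and $B$, returns with probability at least $2/3$ a number between $S^\sigma_{\mathcal D}(B+\epsilon)-\frac12$ and $S^\sigma_{\mathcal D}(B)$. Then it needs $\Omega(H^k)$ rollouts in total.*

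The proof is in Appendix C. The number of tasks has the usual order, so the additional cost of robustness lies in the rollouts.

### 5.3 Other Measures of Mismatch

We now replace total variation by the Kullback–Leibler or $\chi^2$ divergence. The perturbed laws are $wP$, with $w\ge0$, $\bar w=1$ and $P[f(w)]\le\Lambda/H$. Here $f(x)=x\log x-x+1$ or $f(x)=(x-1)^2$, respectively. Robust performance and $N_H(\epsilon)$ are defined as before.

**Theorem 5.3 (KL and $\chi^2$ Mismatch).** *Fix $\Lambda>0$ and either divergence.*

1. *If $\epsilon<(1-e^{-\Lambda/k})^k$, then $N_H(\epsilon)=\Omega(H^k)$.*
2. *For all sufficiently small $\epsilon$, and all $H$ sufficiently large given $\epsilon$,*
$$H^{\kappa/2}\le N_H(\epsilon)\le H^{20\kappa}.$$

*Proof sketch.* The lower bound uses the same tasks as Theorem 5.1. For the upper bound, a perturbation can now change a one-step mean by order $H^{-1/2}$, so errors cannot be controlled in the supremum norm alone. We control their accumulated conditional variance as well, and evaluate the resulting iteration by multilevel Monte Carlo. Full proofs are in Appendices B and D. ∎

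## 6. Conclusion

Dimension-free certification remains possible under model mismatch, provided that the simulator can be reset. For total variation, its cost follows an exact staircase in the slack.

The result is asymptotic in the horizon, and the constants in our algorithm are large. We have not settled the boundary cases $\epsilon=\Gamma_k$. For the KL and $\chi^2$ divergences, we have determined the degree only up to a constant factor.

## A. Proof of the Upper Bound in Theorem 5.1

Fix $k\ge0$ and $\zeta\in(0,1)$. Constants in $O(\cdot)$ may depend on $\Lambda$, $k$, $\zeta$ and the requested accuracy. They never depend on $H$, the task or the policy.

### A.1 Replacing conditioning by resampling

For a cut $c$, define the probability measure $P^c=(1-c+\bar c)P$. It is within total variation $\sigma$ of $P$, and

$$P^cv=\bar v-P[c(v-\bar v)].$$

Let $U_\star(s)=\mathbb E_a\min_cP^cU_\star$. The minimum is attained by a threshold cut $c^*$, which removes the largest above-average values up to total mass $\sigma$. We write $P^*=P^{c^*}$.

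With $Q=(1-c)P/(1-\bar c)$, we have $P^c=(1-\bar c)Q+\bar cP$ and $\mathrm{TV}(P,Q)\le\bar c$. Thus $\mathrm{TV}(P^c,Q)\le\sigma^2$, and backward induction in (1) gives

$$|W-U_\star|\le H\sigma^2=\sigma\Lambda.\tag{3}$$

### A.2 Shortlists

Call a function $v$ with values in $[0,1]$ *$j$-estimable* if, for every $\xi>0$, its value at any visited state can be estimated within $\xi$, with probability at least $2/3$, from $O(H^j)$ fresh rollouts. Taking medians reduces the failure probability to $p$ and multiplies the cost by $O(\log(1/p))$.

Put

$$m=\lceil9/\zeta^2\rceil,\qquad K=\lceil m/\zeta^3\rceil,\qquad L=\lceil m/\sigma\rceil=O(H).$$

We define $U_j$ by induction on $j$. Suppose that each $U_l$ with $l<j$ is defined and $l$-estimable, and fix its estimators. Lemma A.3 will complete the induction.

At a pair $(s,a)$, draw independent successors $x_1,\dots,x_L$. For each $l<j$, run the following *filter*, starting from all $L$ indices.

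> While more than $4K$ indices remain, perform the next round $i=1,2,\dots$. Estimate $U_l$ at every remaining successor within $\zeta$, with failure probability at most $p_i=\zeta2^{-i}/5$. Keep the half with the largest estimates, rounding up.

The *shortlist* $A_j$ is the union of the outputs of these $j$ filters. Thus $A_0=\emptyset$ and $|A_j|\le4Kj$. Define

$$\Delta_jv(s,a)=\mathbb E\Bigl[\frac1L\max_{I\subseteq A_j,\ |I|\le m}\ \sum_{i\in I}\bigl(v(x_i)-\bar v\bigr)\Bigr],\qquad U_j(s)=\mathbb E_a\bigl[\bar U_j-\Delta_jU_j\bigr].\tag{4}$$

The first expectation covers both the successors and the filters. In particular, $U_j$ is a deterministic function, and $U_0$ is the nominal value.

**Lemma A.1 (Filter).** *The filter for $U_l$ uses $O(H^{l+1})$ rollouts. Fix $x_1,\dots,x_L$, and suppose that at most $K$ indices satisfy $U_l(x_i)>\bar U_l+\zeta$. Then each index with $U_l(x_i)>\bar U_l+3\zeta$ survives with probability at least $1-\zeta$.*

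*Proof.* Round $i$ treats $O(L2^{-i})$ indices at cost $O(iH^l)$ each. Summing over the rounds gives the first claim.

Suppose that the given index is dropped in a round with $R>4K$ participants, although its own estimate is accurate. Then at least $R/2$ estimates exceed $\bar U_l+2\zeta$. At least $R/2-K\ge R/4$ of these are inaccurate, which has probability at most $4p_i$ by Markov's inequality. The index is therefore lost with total probability at most $\sum_i5p_i\le\zeta$. ∎

**Lemma A.2 (Ordering).** $1\ge U_0\ge U_1\ge\dots\ge U_j\ge U_\star\ge0$.

*Proof.* Any random selection $I\subseteq A_j$ with $|I|\le m$ defines a measure

$$E\longmapsto\frac1L\,\mathbb E\,\#\{i\in I:x_i\in E\}.$$

This measure is dominated by $P$ and has mass at most $m/L\le\sigma$. It therefore equals $cP$ for a cut $c$.

Hence $\bar v-\Delta_jv$ is the minimum of $P^cv$ over a family of cuts that does not depend on $v$. These families increase with $j$, because the shortlists can be coupled to be nested. Backward induction gives the claim. ∎

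### A.3 The number of rollouts

**Lemma A.3 (Cost).** *$U_j$ is $j$-estimable.*

*Proof.* For $j=0$, average the scores of ordinary rollouts. For $j\ge1$, a shortlist costs $O(H^j)$ rollouts by Lemma A.1. Define

$$\Phi v(s_t)=\operatorname{clip}_{[0,1]}\ \mathbb E\Bigl[\mathcal G(s_H)-\sum_{u=t}^{H-1}\Delta_jv(s_u,a_u)\Bigm|s_t\Bigr],$$

where the trajectory follows the simulator. Telescoping (4) shows that $\Phi U_j=U_j$.

The map $\Delta_j$ is $2\sigma$-Lipschitz in the supremum norm over successor states. By induction on $i$, the error of $\Phi^i0$ at time $t$ is at most

$$(2\sigma)^i\binom{H-t}{i}\le\frac{(2\Lambda)^i}{i!}.$$

A constant number of iterations thus achieves any fixed accuracy. It remains to show that $\Phi$ preserves $j$-estimability.

Let $v$ be $j$-estimable and $t<H$. Draw a rollout from $s_t$, a uniform time $u\in\{t,\dots,H-1\}$, and a shortlist at $(s_u,a_u)$. The variable

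$$Y=\mathcal G(s_H)-\frac{H-t}{L}\max_{I\subseteq A_j,\ |I|\le m}\ \sum_{i\in I}\bigl(v(x_i)-\bar v\bigr)$$

lies in $[-\Lambda,1]$, and its clipped mean is $\Phi v(s_t)$. Averaging $O(1)$ independent copies therefore suffices.

Each copy is a $2\Lambda$-Lipschitz function of at most $4Kj+1$ numbers: the values $v(x_i)$ for $i\in A_j$, and $\bar v$. The last can be approximated by averaging over $O(1)$ further successors. In total, we need $O(1)$ shortlists and $O(1)$ estimates of $v$ at constant accuracy and confidence. The cost is $O(H^j)$. ∎

### A.4 The approximation error

**Lemma A.4 (Budget sharing).** $U_k(s_0)-U_\star(s_0)\le g$, *where*

$$g=\bigl(1-\rho^{1/(k+1)}\bigr)^{k+1}+\Lambda(5\zeta+\sigma)+k\zeta(1+\Lambda).$$

*Proof.* Set $U_{-1}\equiv1$ and $e_j=U_j-U_\star$. At a pair $(s,a)$, let the *level* $\lambda(x)$ of a successor $x$ be the least $l\in\{0,\dots,k\}$ with

$$U_l(x)>\bar U_l+3\zeta .$$

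Set $\lambda(x)=\infty$ if there is no such $l$. Let $u_j=P[c^*\mathbf 1\{\lambda=j\}]$ be the mass that the optimal cut spends on level $j$. The levels are disjoint, so

$$\sum_{j=0}^ku_j\le\sigma.\tag{5}$$

*Step 1: the shortlist captures the levels below $j$.* We claim that

$$\Delta_jU_j\ \ge\ P\bigl[c^*\mathbf 1\{\lambda<j\}(U_j-\bar U_j)\bigr]-2\zeta\sigma-\zeta\sum_{l<j}\operatorname{Var}(U_l).\tag{6}$$

Given the successors, mark each index $i$ with probability $c^*(x_i)\mathbf 1\{\lambda(x_i)<j\}$, independently of the other marks and of the filters. Let $I$ consist of those among the first $m$ marked indices that lie in $A_j$. This selection is admissible in (4).

Summing over all marked indices would give exactly the first term on the right of (6). Each omitted index changes the sum by at most one. There are three sources of omissions.

- The number $Z$ of marks is binomial with mean at most $L\sigma\le m+1$. Thus $\mathbb E(Z-m)_+\le1+\sqrt{m+1}\le\zeta m$.
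- The hypothesis of Lemma A.1 may fail for some $l<j$. By Chebyshev's and Markov's inequalities, this has probability at most $L\sum_{l<j}\operatorname{Var}(U_l)/(K\zeta^2)$. It causes at most $m$ further omissions.
- Otherwise, each marked index survives the filter of its own level with probability at least $1-\zeta$. The expected number of these omissions is at most $\zeta L\sigma$.

Dividing by $L$ and using $m/L\le\sigma$ and $m/(K\zeta^2)\le\zeta$ proves (6).

*Step 2: only level $j$ transmits error from $U_{j-1}$ to $U_j$.* If $\lambda(x)>j$, then $U_j(x)\le\bar U_j+3\zeta$. If $\lambda(x)=j$, then

$$U_j(x)\le U_{j-1}(x)\le\bar U_{j-1}+3\zeta,$$

by Lemma A.2 and the minimality of the level. For $j=0$, this holds because $U_{-1}\equiv1$. Consequently,

$$\begin{aligned}P\bigl[c^*\mathbf 1\{\lambda\ge j\}(U_j-\bar U_j)\bigr]&\le3\zeta\sigma+u_j(\bar U_{j-1}-\bar U_j)\\&\le3\zeta\sigma+\sigma^2+u_jP^*(e_{j-1}-e_j).\end{aligned}$$

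The last step uses $0\le U_{j-1}-U_j\le1$ and $\mathrm{TV}(P,P^*)\le\sigma$.

Combine this bound with (4), (6) and $P^*U_j=\bar U_j-P[c^*(U_j-\bar U_j)]$. Subtracting the recursion for $U_\star$ gives, for $0\le j\le k$,

$$e_j(s)\le\mathbb E_a\bigl[(1-u_j)P^*e_j+u_jP^*e_{j-1}+\eta\bigr],\qquad \eta=5\zeta\sigma+\sigma^2+\zeta\sum_{l<k}\operatorname{Var}(U_l).\tag{7}$$

*Step 3: the levels compete for the budget.* Generate a trajectory with $\pi$ and $P^*$, and write $\mathbb E^*$ for its expectation. Given the trajectory, toss independent coins indexed by $(t,j)$, with success probabilities $u_{j,t}=u_j(s_t,a_t)$.

A counter starts at $k$. If it equals $j\ge0$ at time $t$, it drops by one when coin $(t,j)$ succeeds. We have $e_{-1}\le1$, and $e_j=0$ at the horizon for $j\ge0$. Iterating (7) therefore yields

$$e_k(s_0)\le\Pr[\text{the counter reaches }-1]+\mathbb E^*\sum_{t<H}\eta(s_t,a_t).\tag{8}$$

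Reaching $-1$ requires at least one success for each $j$. Put $\tau_j=\sum_tu_{j,t}/\Lambda$, so that $\sum_j\tau_j\le1$ by (5). For $0\le u\le\sigma$, concavity of $\log(1-u)$ gives $1-u\ge(1-\sigma)^{u/\sigma}$. Given the trajectory, the probability in (8) is thus at most

$$\prod_{j=0}^k\Bigl(1-\prod_{t<H}(1-u_{j,t})\Bigr)\le\prod_{j=0}^k(1-\rho^{\tau_j})\le\bigl(1-\rho^{1/(k+1)}\bigr)^{k+1}.$$

The last inequality holds because $\tau\mapsto\log(1-\rho^\tau)$ is increasing and concave.

*Step 4: the variances telescope.* We have

$$P^*[U_l^2]\ge(\bar U_l)^2+\operatorname{Var}(U_l)-\sigma .$$

Also, $0\le U_l(s)\le\mathbb E_a\bar U_l$ implies $U_l(s)^2\le\mathbb E_a(\bar U_l)^2$. Summing along the trajectory gives $\mathbb E^*\sum_t\operatorname{Var}(U_l)\le1+\Lambda$. Substituting this into (8) proves the lemma. ∎

### A.5 The certificate

By Lemma A.3, $O(H^k)$ rollouts give an estimate $\hat U$ with $|\hat U-U_k(s_0)|\le\zeta$, with probability at least $2/3$. Return

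$$\tilde J=\rho\,(\hat U-\zeta-g-\sigma\Lambda).$$

On that event, (1), (3) and Lemmas A.2 and A.4 give

$$0\le J^\sigma_{\mathcal M}-\tilde J\le\rho\,(g+2\zeta+2\sigma\Lambda).$$

The right side tends to $\Gamma_{k+1}$ as $H\to\infty$ and then $\zeta\to0$. If $\epsilon>\Gamma_{k+1}$, a fixed small $\zeta$ therefore works for all large $H$. For $k=0$, the algorithm uses no resets. ∎

## B. Proof of the Lower Bounds

We treat together the recursion for $W$ in (1) and the KL and $\chi^2$ recursions. Choose a rational $q\in[\sigma-2\sigma^2,\ \sigma/(1+\sigma)]$. The laws $Q=wP$ allowed in these three recursions have two properties.

**(a)** Conditioning on an event of probability at least $1-q$ is allowed. Indeed, $q\le\sigma$, and $-\log(1-q)\le q/(1-q)\le\sigma$.

**(b)** Every event $E$ satisfies $\sqrt{Q(E)}\ge\sqrt{P(E)}-\sqrt{2\sigma}$. Indeed, $(\sqrt x-1)^2$ is at most $|x-1|$ and at most either choice of $f(x)$. So $P[(\sqrt w-1)^2]\le2\sigma$, and the triangle inequality in $L^2(P)$ applies.

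### B.1 The tasks

Fix an integer $F>2$, and take $H$ large. Divide the horizon into $k$ phases, each of length at least $\ell=\lfloor H/k\rfloor$. There is one action, and the states form a tree with hidden labels.

Each node is independently *hot* with probability $1/F$. Each phase starts at an unflagged node with a *mode* in $\{0,1\}$. Its first step raises no flag. Its later steps obey these rules:

- A child of a flagged node is flagged.
- In mode $0$, a child of an unflagged node is flagged with probability $q$.
- In mode $1$, this probability is $Fq$ if the parent is hot, and zero otherwise.

At the end of a phase, the flag becomes the mode of the next phase and is cleared. The flag at the end of the last phase is the score $\mathcal G$. The first phase has mode $y\in\{0,1\}$.

To obtain a finite MDP, give each node $M$ equally likely children. Assign their labels in exactly the prescribed proportions, in a uniformly random order chosen independently at each node. This is possible for arbitrarily large $M$, since the probabilities are rational. Only node names and scores are visible.

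### B.2 Their values

If $y=0$, then by (a) a perturbation can prevent every flag. All phases then have mode $0$, and the value is zero.

Now consider a phase in mode $1$ under any allowed perturbation. Put

$$d=\bigl(\sqrt{Fq}-\sqrt{2\sigma}\bigr)^2,\qquad p=\bigl(\sqrt{1/F-q}-\sqrt{2\sigma}\bigr)^2 .$$

Let $h$ indicate that a node is hot, and set $Z=\mathbf 1\{\text{unflagged}\}(1-dh)$.

Consider an unflagged node after the first step. By (b), its child is flagged with probability at least $dh$. The child is unflagged and hot with probability at least $p$. Therefore

$$\mathbb E[Z_{\rm child}]\le1-dh-pd\le(1-pd)Z,\qquad \Pr[\text{child unflagged}]\le Z .$$

The phase thus ends unflagged with probability at most $(1-pd)^{\ell-2}$. For $y=1$, the value is at least

$$\bigl(1-(1-pd)^{\ell-2}\bigr)^k\ \xrightarrow[H\to\infty]{}\ \Bigl(1-e^{-(1-\sqrt{2/F})^2\Lambda/k}\Bigr)^k.$$

As $F\to\infty$, this limit approaches $(1-e^{-\Lambda/k})^k$. For total variation, (1) contributes the further factor $\rho\to e^{-\Lambda}$.

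Under the hypothesis of either lower bound, we may therefore fix $F$ such that, for all large $H$,

$$J^\sigma=0\ \text{ if }y=0,\qquad J^\sigma>\epsilon\ \text{ if }y=1.\tag{9}$$

### B.3 Indistinguishability

Consider an algorithm using at most $N$ rollouts, and hence at most $NH$ transitions. Generate each child by drawing a uniform position in a fixed arrangement of the labels, and then naming it through the random order.

Except with probability at most $(NH)^2/M$, no position is drawn twice at the same node. The names are then uniformly random distinct numbers and carry no information. As $M\to\infty$, the transcript therefore approaches that of an *ideal model* in total variation. In this model, every transition creates a new child with a fresh label, and each rollout reveals the flag of one leaf.

**Lemma B.1.** *In the ideal model, the transcript laws for $y=0$ and $y=1$ are within total variation $N(Fq)^k$. Without resets, they are equal.*

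*Proof.* Consider the subtree of a single phase. A *path query* specifies one of its end nodes and reveals all flags on the path to it.

Fix the previous queries and answers in this subtree. They have positive probability in both modes. Let $z$ be the deepest node of the new path that lies on an earlier path, or the root if there is none.

If $z$ is flagged or is the end node, the answer is already determined. Otherwise, the heat labels strictly below $z$ on the new path are fresh. Every step after the first one below $z$ thus raises a flag with probability $q$ in both modes.

Only the first step below $z$ can distinguish the modes. Its flag probability lies in $[0,Fq]$ in both, and it is zero if $z$ is the root. The two conditional answer laws are therefore within total variation $\theta=Fq$. For mode $i$, we can write this law as

$$(1-\theta)\mu+\theta\mu_i,$$

where the probability measure $\mu$ does not depend on $i$.

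Implement every phase subtree by a lazy sampler. On each path query, it tosses a fresh coin with success probability $\theta$. On failure, it answers from $\mu$. On success, it requests its own mode $i$ and answers from $\mu_i$.

A request for the mode is one path query to the preceding phase. In the first phase, it is a request for $y$. Each rollout makes one path query to the last phase.

This construction has the correct law. Under any adaptive sequence of queries, the first-phase sampler is equivalent to a subtree whose flags were drawn in advance. After that replacement, all second-phase modes are fixed, and the same argument applies to those samplers. Continue through the phases.

A rollout consults $y$ only if $k$ fresh coins all succeed. Until this happens, the two experiments can be coupled to agree. A union bound gives $N\theta^k$.

Without resets, each first-phase query has $z$ equal to the root. Its answer law is then the same in both modes, so the transcripts have equal laws. ∎

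By (9), a valid algorithm returns $\tilde J>0$ with probability at least $2/3$ when $y=1$, and at most $1/3$ when $y=0$. Letting $M\to\infty$ gives $N(Fq)^k\ge1/3$, and hence

$$N\ \ge\ \frac13\Bigl(\frac{H}{F\Lambda}\Bigr)^k.$$

Without resets, the case $k=1$ excludes every finite $N$. This completes the proofs of Theorem 5.1 and of part 1 of Theorem 5.3. ∎

## C. Proof of Theorem 5.2

On task $i$, let $\tilde J_i$ be the median of $O(\log(1/\beta))$ runs of the algorithm from Theorem 5.1. Given the task, it lies in $[J^\sigma_{\mathcal M_i}-\epsilon,\ J^\sigma_{\mathcal M_i}]$ with probability at least $1-\beta$.

The indicators $\mathbf 1\{\tilde J_i\ge B\}$ are i.i.d. Their mean $p$ satisfies

$$S^\sigma_{\mathcal D}(B+\epsilon)-\beta\le p\le S^\sigma_{\mathcal D}(B)+\beta .$$

By Hoeffding's inequality, their average $\hat p$ is within $t$ of $p$ with probability at least $1-\delta$. Set $\tilde S=\hat p-t-\beta$. The two-sided bound follows, and (2) gives the claim about shifts.

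For the converse, let $\mathcal D$ be a point mass on one of the trees of Appendix B. By (9), we can choose $B>0$ with $B+\epsilon$ at most the robust performance for $y=1$. With probability at least $2/3$, the output must be at least $1/2$ when $y=1$, and at most zero when $y=0$. Lemma B.1 now gives the same lower bound. ∎

## D. Proof of Part 2 of Theorem 5.3

For fixed $\Lambda$, we have $(1-e^{-\Lambda/k})^k=\exp(-(1+o(1))k\log k)$. The lower bound follows from part 1 with $k=\lceil2\kappa/3\rceil$.

We now prove the upper bound. Constants may depend on $\Lambda$ and $\epsilon$.

### D.1 Truncating the densities

For a feasible density $w$ and $R>1$, let

$$w'=\min(w,R)+\alpha(1-w)_+,$$

with $\alpha\in[0,1]$ chosen so that $w'$ has mean one. Such an $\alpha$ exists because $P[(w-R)_+]\le P[(w-1)_+]=P[(1-w)_+]$.

The density $w'$ lies pointwise between $w$ and $1$, so it is feasible. Moreover,

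$$\mathrm{TV}(wP,w'P)=P[(w-R)_+]\le\sigma\sup_{x>R}\frac{x}{f(x)}.$$

The supremum tends to zero as $R\to\infty$. For a constant $R$, imposing $w\le R$ thus changes the robust performance by at most $\epsilon/6$.

From now on, we impose this constraint and write $V$ for the resulting value. Define $\Delta v=\sup_wP[(1-w)v]$, so that $V(s)=\mathbb E_a[\bar V-\Delta V]$.

Let $e=v-v'$. Since $\bar w=1$, we may centre $e$. Using $w-1=2(\sqrt w-1)+(\sqrt w-1)^2$ and $P[(\sqrt w-1)^2]\le\sigma$, we obtain

$$|\Delta v-\Delta v'|\le\sup_w\bigl|P[(w-1)(e-\bar e)]\bigr|\le2\sqrt{\sigma\operatorname{Var}(e)}+2\sigma\sup|e|.\tag{10}$$

The last supremum is over successor states.

### D.2 A rapidly converging iteration

Divide the times $0,\dots,H-1$ into $b=\lceil3\kappa\rceil$ blocks of length at most $2H/b$. Let $t^+$ be the first time after the block containing $t$. Define

$$\Psi v(s_t)=\mathbb E\Bigl[v(s_{t^+})-\sum_{u=t}^{t^+-1}\Delta v(s_u,a_u)\Bigm|s_t\Bigr],$$

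with $\Psi v=\mathcal G$ at the horizon. Then $\Psi V=V$.

Let $\|e\|_i$ be the supremum, over states $s_t$ in block $i$, of

$$\max\Bigl\{|e(s_t)|,\ \ \mathbb E\Bigl[\sum_{u=t}^{t^+-2}\operatorname{Var}_{s_u,a_u}(e)\Bigm|s_t\Bigr]^{1/2}\Bigr\}.$$

Let $|e|_i^+$ be the supremum of $|e|$ at the first time after block $i$. Put $\theta=8\sqrt{2\Lambda/b}$, which is at most $1/2$ for small $\epsilon$. We claim that, with $e=v-v'$,

$$\|\Psi v-\Psi v'\|_i\le\theta\|e\|_i+(1+\theta)|e|_i^+.\tag{11}$$

Let $X_u=(\Delta v-\Delta v')(s_u,a_u)$ and $z=\frac\theta2(\|e\|_i+|e|_i^+)$. By (10) and Cauchy–Schwarz, the expected remaining sum of $|X_u|$ from any state in the block is at most $z$. Each $|X_u|$ is also at most $z$. Conditioning on the earlier term in each cross product gives

$$\mathbb E\Bigl(\sum_u|X_u|\Bigr)^2\le z^2+2z^2.$$

Thus $Y=e(s_{t^+})-\sum_uX_u$ has conditional $L^2$ norm at most $|e|_i^++2z$. Its conditional mean is $(\Psi v-\Psi v')(s_t)$.

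For $u\le t^+-2$, revealing $s_{u+1}$ changes the Doob martingale of $Y$ by an increment with conditional variance $\operatorname{Var}_{s_u,a_u}(\Psi v-\Psi v')$. Orthogonality of the increments proves (11).

Applying (11) to $V$ and the zero function gives $\|V\|_i\le3$. Let $v_0$ equal $\mathcal G$ at the horizon and zero elsewhere, and let $v_j=\Psi^jv_0$. The errors vanish at the horizon, and $|e|_i^+\le\|e\|_{i+1}$ for $i<b$.

Iterating (11) gives $|v_j|\le1+3\cdot2^j$ and

$$|v_{2b}(s_0)-V(s_0)|\le3\sum_{l<b}\binom{2b}{l}(1+\theta)^l\theta^{2b-l}\le3(6\theta)^b=\epsilon^{3/2+o(1)}.$$

This is at most $\epsilon/6$ for small $\epsilon$.

### D.3 Evaluating the iterates

Say that a bounded function has *price* $A\ge1$ if, for every $\xi\in(0,1]$, it can be estimated at any visited argument with root mean square error $\xi$ from at most $A\xi^{-3}$ rollouts.

**Lemma D.1.** *Suppose that $x$ can be sampled with one rollout, and that $v(x)\in[0,1]$ has price $A$. Let $\mu$ be the law of $v(x)$. From $O(A\xi^{-3})$ rollouts, one can construct a signed measure $\hat\mu$ of total mass one with*

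$$\Bigl\|\sup_{\eta\in[0,1]}\Bigl|\int\min(z,\eta)\,(\hat\mu-\mu)(dz)\Bigr|\Bigr\|_{L^2}\le\xi .$$

*Proof.* Let $X_0=0$, and let $X_l\in[0,1]$ estimate $v(x)$ with error $2^{-l}$. For $l=1,\dots,L$, draw $N_l=6^{L-l}$ independent pairs $(X_l,X_{l-1})$, each computed at one fresh $x$. Let $\hat\mu$ be $\delta_0$ plus the sum over $l$ of the sample averages of $\delta_{X_l}-\delta_{X_{l-1}}$.

For $Z$ uniform between $X_{l-1}$ and $X_l$,

$$\min(X_l,\eta)-\min(X_{l-1},\eta)=(X_l-X_{l-1})\Pr[Z\le\eta\mid X_l,X_{l-1}].$$

By Jensen's inequality, replacing this conditional probability by the indicator can only increase the error. Symmetrise, order the terms by $Z$, and apply Doob's $L^2$ inequality. The error at level $l$ is then at most

$$\frac{4\|X_l-X_{l-1}\|_{L^2}}{\sqrt{N_l}}\le\frac{12\cdot2^{-l}}{\sqrt{N_l}}.$$

These errors sum to $O(2^{-L})$, and the bias is at most $2^{-L}$. The cost is $O(A\sum_l6^{L-l}8^l)=O(A8^L)$. Choose $2^{-L}$ to be a small constant multiple of $\xi$. ∎

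By Lagrangian duality over the weakly compact set $\{0\le w\le R\}$, we have $\bar v-\Delta v=\sup_\phi\int\phi\,d\mu$. Here $\mu$ is the law of $v$ under $P$, and $\phi$ ranges over the functions

$$\phi(z)=\min_{0\le w\le R}\bigl\{wz+\alpha(f(w)-\sigma)+\alpha'(w-1)\bigr\},\qquad\alpha\ge0,\ \alpha'\in\mathbb R .$$

Each $\phi$ is concave, nondecreasing and $R$-Lipschitz. On $[0,1]$, it is therefore a constant plus a nonnegative mixture of the functions $\min(z,\eta)$, with total weight at most $R$. Substituting $\hat\mu$ for $\mu$ thus estimates $\Delta v$ with error at most $(R+1)\xi$.

Our iterates have constant range. The map $\Delta$ is positively homogeneous and unaffected by adding constants, so we may rescale them to $[0,1]$. Hence, if an iterate $v$ has price $A$, then $\Delta v$ has price $O(A)$.

Write the expected sum in $\Psi v$ as $(t^+-t)\,\mathbb E[\Delta v(s_u,a_u)]$, with $u$ uniform on $\{t,\dots,t^+-1\}$. Apply Lemma D.1, with $\eta=1$ and accuracy of order $\xi/H$, to both expectations in $\Psi v$. This shows that $\Psi v$ has price $O(H^3A)$.

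Consequently, $v_{2b}$ has price $O(H^{6b})$. By Chebyshev's inequality, $O(H^{6b})$ rollouts estimate $v_{2b}(s_0)$ within $\epsilon/6$ with probability at least $2/3$. The three errors total at most $\epsilon/2$, so subtracting $\epsilon/2$ gives a valid certificate. Finally, $6b<20\kappa$ for small $\epsilon$, so the cost is at most $H^{20\kappa}$ for all large $H$. ∎
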